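# Dynamic Belief Elicitation When the Timing of Uncertainty Matters

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert learns privately, over finitely many dates, about an outcome that becomes public at the last date. Chambers and Lambert showed that an expected-payoff maximizer can be given strict incentives to report his beliefs, including his beliefs about his future beliefs. Can this be done if the expert also cares, in an unknown way, about when he learns whether he will be paid? We show that it can. For every finite horizon and compact metrizable outcome space, we construct one protocol in which the temporal lottery produced by truthful reporting strictly dominates the one produced by any misreport. The protocol is therefore strictly truthful for all monotone preferences over temporal lotteries. It discloses a random draw at every interim date, and with two or more outcomes no such date can go without one. Up to a positive affine transformation, the average payoffs of our protocols approximate every continuous strategyproof payoff rule.

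**Keywords:** Scoring rule; Temporal lottery; Stochastic dominance; Recursive utility.

## 1 Introduction

An elicitor (she) wants to know what an expert (he) believes about an outcome $X$, what he expects to learn about it, and what he then learns. She observes only his reports and, at a final date $N$, the outcome. The main theorem of Chambers and Lambert (2021) gives protocols under which an expected-payoff maximizer strictly prefers to report all of this truthfully. (We use the theorem numbers of their April 2017 version.) They point out that risk aversion can be handled by paying in chances to win a fixed prize.

That remedy assumes that the expert cares only about his overall chance of winning. But when he receives news about $X$, he also receives news about the prize. His report therefore affects when his uncertainty about the prize is resolved. Experts with the preferences of Kreps and Porteus (1978) or Epstein and Zin (1989) care about this, as do those who do not reduce compound lotteries (Segal, 1990; Dillenberger, 2010). Such an expert may lie about when he expects to learn, in order to change when he learns his pay.

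Our first result, Theorem 1, removes the assumption. For every $N\ge3$ and every compact metrizable outcome space, it gives a protocol in which, after every history, truthful reporting strictly dominates misreporting in the stochastic order on temporal lotteries. We call such protocols *robust*. The elicitor needs to know only that the expert's preferences respect this order. The existence theorem of Chambers and Lambert follows by specializing to an expert who is indifferent to timing.

Theorem 2 shows that robustness places essentially no restriction on the shape of average payoffs. Every continuous strategyproof payoff rule is uniformly approximated, up to a positive affine transformation, by the average payoff of a robust protocol.

Theorem 3 shows that a new kind of protocol is needed. If there are at least two outcomes, a robust protocol must disclose payoff-relevant randomness at every interim date. The protocols of Chambers and Lambert keep their randomization secret. Each of their discrete-time protocols is manipulated, under some information structure, by every Kreps–Porteus expert whose last aggregator is strictly convex or strictly concave.

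Section 2 presents the construction with three dates. Section 3 contains the model and the results. The proofs are in the Appendix.

### Related Literature

The closest work is Chambers and Lambert (2021), whose model of information we adopt. We borrow two of their arguments: a Stone–Weierstrass induction over levels of beliefs, and the approximation of a payoff rule by finitely many reports. Karni (2018, 2020) gives other mechanisms for second-order beliefs.

In static problems, payment in probability goes back to Smith (1961) and Savage (1971). Karni (2009) elicits a probability assuming only probabilistic sophistication and dominance, and Theorem 1 is a dynamic counterpart of his result. Zhang, Xu, Pennock and Schoenebeck (2025) require dominance of the final score in peer prediction. Liu and Saona (2026) show that deterministic binary scoring rules that are proper for every degree of risk aversion reveal very little, a static relative of Theorem 3. These results concern the distribution of the final payment and leave aside the dates at which it becomes known. Hoga and Lehmann (2026) study time preference in forecasting, and the preprint arXiv:2612.38125 studies a seller who exploits a buyer's attitude to gradual resolution.

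That background noise can turn a higher mean into stochastic dominance is due to Pomatto, Strack and Tamuz (2020) and Mu, Pomatto, Strack and Tamuz (2021). Inequality (7) below is a version of an observation in the latter paper. Their noise is independent, and its required size depends on the gambles compared. We must deter arbitrarily small lies with one protocol, and we do so by letting the noise depend on the report. The family of distributions we use comes from the Farlie–Gumbel–Morgenstern copula. Our curvature condition resembles exp-concavity (Hazan, Agarwal and Kale, 2007).

## 2 A Simple Example

Let $X\in\{0,1\}$ be revealed at date 3. At date 2 the expert learns his posterior probability $p$ that $X=1$. At date 1 he knows the distribution $F$ of $p$. If $s$ is his chance of winning the prize as assessed at date 2, his utility at date 1 is $\mathbf E\,\varphi(s)$, for an unknown continuous and strictly increasing $\varphi$.

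Suppose that $p$ is $.2$ or $.8$ with equal probability. Offer the expert either a bet on $X=1$, or a ticket that wins at date 3 with probability $.55$. The ticket is more likely to win. Yet if $\varphi(s)=s^2$ he takes the bet, which is worth $.34$ against $.3025$. His choice confounds his beliefs with his taste for early resolution.

To separate the two, start from the two-stage quadratic scoring rule of Chambers and Lambert, shifted to take values in $[0,1]$. For a reported c.d.f. $\hat F$ and a reported posterior $q$, it is

$$\Pi(\hat F,q,x)=\frac12-\frac14\int_0^1 I(a)^2\,da+\frac12\int_q^1(1+I(a))(a-x)\,da,\qquad I(a)=\int_0^a\hat F .$$

Let $V(\hat F,p)$ be its expected value at date 2 when $p$ is reported truthfully. The report $\hat F=F$ uniquely maximizes $\mathbf E^F V(\hat F,p)$.

At date 2, the elicitor discloses a uniform draw $u\in(0,1)$. Given the report $q$ and a small $\beta>0$, she sets $d=\beta V(\hat F,q)$ and finds the solution $s\in(0,1)$ of

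$$s-d\,s(1-s)=u.$$

She awards the prize at date 3 with probability

$$s+\frac{\beta\,s(1-s)}{1+d(2s-1)}\big(\Pi(\hat F,q,x)-V(\hat F,q)\big).$$

If $q=p$, the expert's chance of winning at date 2 is $s$. Given $p$, the c.d.f. of $s$ is $t-d\,t(1-t)$, which is affine in $d$. Hence

$$\mathbf E\,\varphi(s)=\int_0^1\varphi(t)\,dt+\beta\,\mathbf E^F[V(\hat F,p)]\int_0^1t(1-t)\,d\varphi(t).$$

Every $\varphi$ now ranks the first reports in the same way, and the truth comes first.

The difficulty moves to date 2. For some draws $s$ is concave in $d$, which could reward a lie about $p$. The convexity of $V$ must outweigh this effect. Here $|\partial_pV|\le3/4$ and $\partial_p^2V\ge1/2$, so condition (1) below holds with $C=9/4$. Theorem 1 then shows that $\beta=1/51$ works.

With more dates there are two further problems. We need such a curvature bound on infinite-dimensional spaces of beliefs. We also need the expert's entire future prospect, which is no longer a single probability, to depend on one number.

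## 3 Main Results

### 3.1 Model

**Information.** There are dates $1,\dots,N$, with $N\ge3$. The outcome lies in a compact metrizable space $\mathcal X$. Put $\mathcal S_N=\mathcal X$ and $\mathcal S_k=\Delta(\mathcal S_{k+1})$, with the weak topology. At date $k<N$ the expert privately observes a signal $p_k\in\mathcal S_k$. Given all that he then knows, $p_{k+1}$ has law $p_k$. The outcome $x=p_N$ is public.

**Protocols.** At each interim date $k=2,\dots,N-1$, the elicitor discloses a draw $u_k$. The draws are uniform on $(0,1)$ and independent of each other, of the signals and of the outcome. At each date $k<N$, after seeing that date's signal and draw (if any), the expert reports some $q_k\in\mathcal S_k$.

A *protocol* is a Borel function $R(\mathbf q,\mathbf u,x)\in[0,1]$. It gives the probability that a fixed prize is awarded at date $N$. Secret randomization is averaged into $R$, so the protocols of Chambers and Lambert are those that do not depend on $\mathbf u$. A *strategy* is a Borel choice of report at each history of signals, draws and earlier reports.

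**Temporal lotteries.** Put $\mathcal L_{N-1}=[0,1]$ and $\mathcal L_k=\Delta(\mathcal L_{k+1})$. A history at date $k$ and a strategy determine a *temporal lottery* in $\mathcal L_k$. At date $N-1$ it is the chance of winning, $\int R\,dp_{N-1}$. At an earlier date it is the law of the next date's temporal lottery.

Give $\mathcal L_{N-1}$ its usual order. For $\mu,\nu\in\mathcal L_k$, write $\mu\succeq\nu$ if there are random elements $Y\sim\mu$ and $Y'\sim\nu$ with $Y\succeq Y'$ almost surely. By induction, this relation is closed (take weak limits of couplings) and transitive (glue couplings). Write $\mu\succ\nu$ if also $\mu\ne\nu$. A preference is *monotone* if it strictly prefers $\mu$ to $\nu$ whenever $\mu\succ\nu$.

For example, a *Kreps–Porteus expert* has utilities

$$U_{N-1}(s)=s,\qquad U_k(\mu)=\int\varphi_{k+1}\circ U_{k+1}\,d\mu,$$

where the aggregators $\varphi_2,\dots,\varphi_{N-1}:[0,1]\to[0,1]$ are continuous and strictly increasing. These utilities are monotone by induction, since a coupling of distinct laws has distinct coordinates with positive probability. The *timing-neutral* expert has identity aggregators. His utility, written $w$, is the overall probability of the prize.

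**Definition 1.** *A protocol is* robust *if, at every history, the temporal lottery from reporting truthfully from then on dominates the one from any other strategy, and does so strictly if that strategy misreports the current signal.*

**Payoff rules.** A *payoff rule* is a bounded Borel function $\Pi(\mathbf q,x)$. Put $V_N=\Pi$. For earlier reports $h=(q_1,\dots,q_{k-1})$, define the value of the truth and the loss from reporting $q$ in place of $p$:

$$V_k(h,p)=\int V_{k+1}(h,p,\cdot)\,dp,\qquad \ell_k(h;q,p)=V_k(h,p)-\int V_{k+1}(h,q,\cdot)\,dp .$$

The rule is *proper* if all losses are nonnegative, and *strictly proper* if they are positive whenever $q\ne p$. By backward induction, strict properness is what Chambers and Lambert call strategyproofness.

The *average payoff* of a protocol is $\bar R=\int R\,d\mathbf u$. If $R$ is robust, averaging the timing-neutral expert's losses over the draws shows that $\bar R$ is strictly proper.

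**Definition 2.** *A payoff rule is* $C$-curved *if it is proper and, for $2\le k\le N-1$ and all $h,p,q$,*

$$\big(V_k(h,p)-V_k(h,q)\big)^2\le C\,\ell_k(h;q,p).\tag{1}$$

*It is* curved *if this holds for some finite $C\ge0$.*

### 3.2 Public Randomization Protocols

Let $G(t)=1/(1+e^{-t})$ be the logistic c.d.f., with density $g=G(1-G)$. For $|d|<1$, the function

$$H_d=G-d\,g$$

is a c.d.f. with positive density $g\,(1+d(2G-1))$. It is affine in $d$, and the distribution increases stochastically with $d$. Let $K(u,d)=H_d^{-1}(u)$. Primes on $K$ denote derivatives in $d$. Implicit differentiation gives

$$K'(u,d)=\frac1{1+d\,\big(2G(K(u,d))-1\big)}.\tag{2}$$

Fix a $C$-curved rule $\Pi$ with values in $[0,1]$, and let

$$0<\beta\le\frac1{2N+20C},\qquad\theta=\frac1{\sqrt{N-2}}.$$

The elicitor keeps a *score* $z_k$ and a *stake* $b_k$. She starts from $z_1=0$, $b_1=\beta$ and $v_1=0$. After the report at date $k=2,\dots,N-1$, she computes

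$$\begin{aligned}v_k&=V_k(q_1,\dots,q_k), & d_k&=b_{k-1}(v_k-v_{k-1}),\\ z_k&=z_{k-1}+K(u_k,d_k), & b_k&=b_{k-1}K'(u_k,d_k).\end{aligned}\tag{3}$$

She awards the prize with probability

$$R=G(\theta z_{N-1})+\theta\,g(\theta z_{N-1})\,b_{N-1}\big(\Pi(\mathbf q,x)-v_{N-1}\big).\tag{4}$$

We call this the *Public Randomization Protocol* built from $\Pi$ and $\beta$. Lemma 1 shows that it is well defined. The protocol of Section 2 is an instance with $N=3$.

### 3.3 Existence

**Theorem 1.** *Let $\mathcal X$ be compact metrizable and $N\ge3$. Then robust protocols exist. More precisely:*

*(i) There is a strictly proper, $1$-curved payoff rule with values in $[0,1]$.*

*(ii) If $\Pi$ is strictly proper and $C$-curved with values in $[0,1]$, and $0<\beta\le1/(2N+20C)$, then the Public Randomization Protocol built from $\Pi$ and $\beta$ is robust. Compared with truthful reporting, reporting $q$ in place of $p$ at date $k$ lowers the overall probability of the prize by at least*

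$$\frac{\beta\theta}{30}\,e^{-\theta^2z_k^2/4}\,\ell_k(h;q,p),\tag{5}$$

*where $z_k$ is the score after the report $q$.*

The proof is in Appendix A.2. The idea is that the public draw hides the private news. After a truthful report at an interim date, the next value of $d$ has mean zero. Since $H_d$ is affine in $d$, the next step of the score is exactly logistic, whatever the expert expects to learn. He thus faces a fixed random walk, and his temporal lottery depends only on its starting point.

A lie moves the starting point and changes the distribution of the next step. The curvature condition ensures that the combined effect is a stochastic decrease.

### 3.4 Approximation

Chambers and Lambert's Theorem 2 approximates every continuous strategyproof rule by one of their protocols. After a change of scale, the same holds for ours.

**Theorem 2.** *Let $\Pi$ be a jointly continuous, strictly proper payoff rule with values in $[0,1]$. For every $\epsilon>0$, there are a robust Public Randomization Protocol $R$ and constants $A>0$ and $B$ such that*

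$$|A\bar R(\mathbf q,x)+B-\Pi(\mathbf q,x)|<\epsilon\qquad\text{for all }\mathbf q,x.$$

The proof is in Appendix A.3. The factor $A$ may grow as $\epsilon$ shrinks.

### 3.5 Necessity

**Theorem 3.** *Suppose that $\mathcal X$ has at least two points. Let $R$ be a protocol under which truthful reporting is strictly optimal for the timing-neutral expert at every history. Suppose that $R$ does not depend on $u_k$, for some $k\in\{2,\dots,N-1\}$.*

*Take any Kreps–Porteus expert for whom $\varphi_k$ is strictly convex or strictly concave, and $\varphi_j$ is the identity for $j>k$. Then there is an initial signal under which, with positive probability, this expert strictly prefers to misreport at date $k-1$ after being truthful until then.*

The proof is in Appendix A.4. It follows that a robust protocol must use all $N-2$ draws. The case $k=N-1$ restricts only the last aggregator, and it applies to every strategyproof protocol in the discrete-time model of Chambers and Lambert.

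### 3.6 Discussion

**Strength of incentives.** For a given curved rule, (5) shows that first-date incentives shrink by a factor at most polynomial in $N$ and $C$. Here is a case in which $C$ can also be controlled. The proof is in Appendix A.5.

**Corollary 1.** *Let $\mathcal X=\{0,1\}$. There is an absolute constant $c>0$ such that, for every $N\ge3$, some robust protocol has the following property. A first report that misstates the probability of $X=1$ by $\delta$ lowers the overall probability of the prize by at least $c\,\delta^2N^{-3/2}$.*

**Changing preferences.** Dominance holds at every history. The expert's preferences may therefore depend on the history and may conflict across dates, provided that each is monotone. If he expects to control his later reports, Definition 1 applies directly. If he treats his later selves as separate players, backward induction gives truthful reporting.

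**Remaining assumptions.** The expert has probabilistic beliefs, and he treats the signal and the draw of one date as a single stage of uncertainty. He evaluates reports only through the temporal lottery over the prize. Ambiguity aversion and personal stakes in $X$ are outside the model.

## 4 Conclusion

Over any finite horizon, dynamic beliefs can be elicited without knowing the expert's attitude to risk or to the timing of its resolution, provided that his preferences over temporal lotteries are monotone. One public draw at each interim date suffices, and none can be dropped. The stakes in our construction vanish as the number of dates grows. We do not know whether this is unavoidable, or whether robust protocols exist in continuous time.

## A Proofs of Section 3

### A.1 Auxiliary Lemmas

**Lemma 1.** *For all reports and draws, $2\beta/3\le b_k\le\min\{2\beta,1/4\}$, $|d_k|\le1/4$, and $R\in[0,1]$.*

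*Proof.* The bounds on $b_1$ hold. Suppose that they hold up to $b_{k-1}$. Since all $v_j$ lie in $[0,1]$, we have $|d_k|\le1/4$. By (2) and (3),

$$\frac1{b_k}=\frac1{b_{k-1}}+(v_k-v_{k-1})\big(2G(K(u_k,d_k))-1\big).$$

The last term has absolute value at most $1$. Thus $|1/b_k-1/\beta|\le N-2$, and the bounds on $b_k$ follow from $1/\beta\ge2N$.

Finally, (4) lies between the values at $\theta z_{N-1}$ of $G-g=G^2$ and $G+g=1-(1-G)^2$. ∎

**Lemma 2.** *Let $|d|,|d'|\le1/4$ and $\eta=K(u,d')-K(u,d)$. Then $|K''(u,d)|\le3$ and*

$$1-e^{-\eta}\ge K'(u,d)\big[(d'-d)-5(d'-d)^2\big].$$

*Proof.* Suppress $u$. For $|t|\le1/4$, (2) gives $4/5\le K'(t)\le4/3$ and

$$K''=-(K')^2\big[2G(K)-1+2t\,g(K)K'\big].$$

Since $g\le1/4$, we get $|K''|\le\frac76(K')^2\le3$.

Let $\chi(t)=1-e^{K(d)-K(t)}$. Then $\chi(d)=0$, $\chi'(d)=K'(d)$, and

$$\chi''=\big(K''-(K')^2\big)e^{K(d)-K(t)}\ge-\tfrac{13}6\cdot\tfrac{16}9\,e^{2/3}\ge-8.$$

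By Taylor's theorem, $\chi(d')\ge K'(d)(d'-d)-4(d'-d)^2$. Now use $4\le5K'(d)$. ∎

We next describe the temporal lotteries that the protocol generates. For $z\in\mathbb R$ and $|d|<1$, define $\lambda_k(z,d)\in\mathcal L_k$ by

$$\lambda_{N-1}(z,d)=G(\theta z)+\theta d\,g(\theta z),$$

and, for $k<N-1$, as the law of $\lambda_{k+1}(z+Z,0)$ with $Z\sim H_d$.

Let $T_k$ be a sum of $N-1-k$ independent logistic variables, and put $\omega_k(z)=\mathbf E\,G(\theta(z+T_k))$.

**Lemma 3.** *(a) If $d'\ge d$, then $\lambda_k(z,d')\succeq\lambda_k(z,d)$. The difference in $w$ is $(d'-d)\,\omega_k'(z)$.*

*(b) If $1-e^{-\eta}\ge d$, then $\lambda_k(z+\eta,0)\succeq\lambda_k(z,d)$. The difference in $w$ is at least $(1-e^{-\eta}-d)\,\omega_k'(z)$.*

*(c) $\omega_k'(z)\ge(\theta/10)\,e^{-\theta^2z^2/4}$.*

*Proof.* By backward induction, using the same $Z$ for two starting points, $\lambda_k(z,0)$ is nondecreasing in $z$. Also

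$$w(\lambda_k(z,d))=\omega_k(z)+d\,\omega_k'(z).\tag{6}$$

For $k=N-1$ this is the definition. For smaller $k$ it follows by induction, integrating by parts in $\int\omega_{k+1}(z+t)\,(g(t)-d\,g'(t))\,dt$.

(a) Dominance is immediate for $k=N-1$. Otherwise use $H_{d'}\le H_d$, couple the two steps by their quantiles, and apply the monotonicity of $\lambda_{k+1}(\cdot,0)$. The difference in $w$ comes from (6).

(b) For all real $a$ and $\eta$,

$$G(a+\eta)-G(a)=\frac{g(a)(e^\eta-1)}{1+G(a)(e^\eta-1)}\ge g(a)(1-e^{-\eta}),\tag{7}$$

because the denominator lies between $1$ and $e^\eta$. Since $0<\theta\le1$, convexity gives $1-e^{-\theta\eta}\ge\theta(1-e^{-\eta})$. Therefore

$$G(a+\theta\eta)\ge G(a)+\theta g(a)(1-e^{-\eta}).\tag{8}$$

Taking $a=\theta z$ proves dominance for $k=N-1$.

For $k<N-1$, let $Z_0\sim G$ and $Z\sim H_d$. By (7) and the symmetry of the logistic law, for every $t$,

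$$\Pr(z+\eta+Z_0>t)=G(z-t+\eta)\ge G(z-t)+d\,g(z-t)=\Pr(z+Z>t).$$

The quantile coupling again gives dominance. For the bound on $w$, average (8) over $a=\theta(z+T_k)$ and use (6).

(c) We have $g(t)=1/(4\cosh^2(t/2))\ge e^{-t^2/4}/4$. The variable $\theta T_k$ has mean zero and variance at most $\pi^2/3$. By Jensen's inequality,

$$\omega_k'(z)=\theta\,\mathbf E\,g(\theta(z+T_k))\ge\tfrac\theta4\,e^{-\pi^2/12}\,e^{-\theta^2z^2/4},$$

and $e^{-\pi^2/12}>2/5$. ∎

To construct curved rules we work backward in time. A *rule from date $j$* is a bounded Borel function of $(q_j,\dots,q_{N-1},x)$. Values, losses and curvature are defined as before, using only dates $k\ge j$. The *value* of such a rule is the function $V_j$ on $\mathcal S_j$. A rule from date $N$ is a function of $x$. It is its own value and is vacuously curved.

**Lemma 4.** *(a) Let $\Pi^i$ be $C_i$-curved rules from date $j$. Let $a_i\ge0$ satisfy $\sum a_i(\|\Pi^i\|_\infty+C_i)<\infty$. Then $\sum a_i\Pi^i$, plus any constant, is $(\sum a_iC_i)$-curved.*

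*(b) Let $\Pi^1,\dots,\Pi^m$ be curved rules from date $j+1$, whose vector of values $f=(f_1,\dots,f_m)$ ranges in a compact box $D$. Let $\Psi:D\to\mathbb R$ be Lipschitz, and let $\psi:D\to[0,\infty)^m$ be bounded and Borel. Suppose that, for some $\kappa>0$ and all $y,y'\in D$,*

$$\Psi(y')-\Psi(y)-\psi(y)\cdot(y'-y)\ge\kappa|y'-y|^2.\tag{9}$$

*Then*

$$\Pi=\Psi(y)+\sum_i\psi_i(y)(\Pi^i-y_i),\qquad y=\int f\,dq_j,$$

*is a curved rule from date $j$, with value $p\mapsto\Psi(\int f\,dp)$. Its loss at date $j$ is the left side of (9) with $y'=\int f\,dp$. Its loss at a later date $k$ is $\sum_i\psi_i(y)\ell^i_k$.*

*Proof.* (a) Values and losses are linear in the rule. Write $\Delta V^i$ for the difference of values in (1). By the Cauchy–Schwarz inequality,

$$\Big(\sum a_i\Delta V^i\Big)^2\le\Big(\sum a_i\sqrt{C_i\ell^i}\Big)^2\le\Big(\sum a_iC_i\Big)\sum a_i\ell^i.$$

(b) We have $V_{j+1}(q_j,\cdot)=\Psi(y)+\psi(y)\cdot(f-y)$. Integrating gives the stated value and loss at date $j$. At that date, properness and (1) follow from (9) and the Lipschitz property. At later dates, apply (a) with the weights $\psi_i(y)$, which are bounded uniformly in $q_j$. ∎

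### A.2 Proof of Theorem 1

#### Part 1: A Strictly Proper Curved Rule

We construct countable sets $\mathcal R_j$ of curved rules from date $j$. Their values will be continuous, and the integrals of these values will separate probability measures on $\mathcal S_j$.

Let $\mathcal R_N$ be a countable dense set of continuous functions on $\mathcal X$. To *exponentiate* a rule is to apply Lemma 4(b) to it, with $m=1$ and $\Psi=\psi=\exp$. Given $\mathcal R_{j+1}$, let $\mathcal R_j$ consist of the exponentiated finite sums of its members, with repetitions allowed.

The values of these rules are the functions $p\mapsto\exp\int f\,dp$, where $f$ is a finite sum of values from $\mathcal R_{j+1}$. They are continuous and closed under multiplication. By the induction hypothesis, they separate the points of the compact space $\mathcal S_j=\Delta(\mathcal S_{j+1})$. By the Stone–Weierstrass theorem, they and the constants span a dense set of continuous functions. So they separate probability measures on $\mathcal S_j$, which completes the induction.

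Enumerate $\mathcal R_1$ as $\Pi^1,\Pi^2,\dots$, with curvature constants $C_n$. Choose $a_n>0$ with $\sum a_n\|\Pi^n\|_\infty\le1/2$ and $\sum a_nC_n\le1$. By Lemma 4(a),

$$\Pi^*=\tfrac12+\sum_na_n\Pi^n$$

is $1$-curved, and it takes values in $[0,1]$.

To see that $\Pi^*$ is strictly proper, take $p\ne q$ in $\mathcal S_k$. Some rule in $\mathcal R_{k+1}$ has a value $f$ with $\int f\,dp\ne\int f\,dq$. Exponentiating it once gives a rule in $\mathcal R_k$ with a positive date-$k$ loss at $(q,p)$. Each further exponentiation multiplies this loss by a positive number. After $k$ exponentiations in all, we obtain a member of $\mathcal R_1$ whose loss at $(q,p)$ is positive after every history. The other members have nonnegative losses. This proves (i).

#### Part 2: Dominance

**Step 1: the lottery after one report.** Suppose that at date $k$ the earlier reports are $h$, the signal is $p$, the report is $q$, and all later reports are truthful. We claim that the temporal lottery is

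$$\lambda_k(z_k,\bar d),\qquad\bar d=b_k\Big(\int V_{k+1}(h,q,\cdot)\,dp-v_k\Big).\tag{10}$$

Note that $|\bar d|\le1/4$, and that $\bar d=0$ if $k\ge2$ and $q=p$.

For $k=N-1$, integrate (4). For $k<N-1$, the induction hypothesis says that the next date's lottery is $\lambda_{k+1}(z_{k+1},0)$. Given $p_{k+1}$, the step $z_{k+1}-z_k$ has c.d.f. $H_{d_{k+1}}$, where

$$d_{k+1}=b_k\big(V_{k+1}(h,q,p_{k+1})-v_k\big).$$

The mean of $d_{k+1}$ is $\bar d$, and $H_d$ is affine in $d$. So the step has c.d.f. $H_{\bar d}$, which proves (10).

**Step 2: one misreport at date 1.** Here $z_1=v_1=0$, so (10) equals $\lambda_1\big(0,\beta(V_1(p)-\ell_1(q,p))\big)$. By Lemma 3(a) and (c), the truthful lottery dominates it, and the difference in $w$ is at least $\beta\theta\,\ell_1(q,p)/10$.

**Step 3: one misreport at a date $k\ge2$.** Write $b=b_{k-1}$, $u=u_k$ and $\ell=\ell_k(h;q,p)$. Put

$$d=b\big(V_k(h,q)-v_{k-1}\big),\qquad d'=b\big(V_k(h,p)-v_{k-1}\big),\qquad\eta=K(u,d')-K(u,d).$$

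Let $z_k$ and $b_k=bK'(u,d)$ be the score and stake after the report $q$. By Step 1, the truth yields $\lambda_k(z_k+\eta,0)$, while $q$ yields $\lambda_k(z_k,\bar d)$ with

$$\bar d=b_k\big(V_k(h,p)-\ell-V_k(h,q)\big)=K'(u,d)\,(d'-d-b\ell).$$

By (1), $(d'-d)^2\le b^2C\ell$. By Lemma 1, $5bC\le10\beta C\le1/2$. Lemma 2 now gives

$$1-e^{-\eta}-\bar d\ \ge\ K'(u,d)\big[b\ell-5(d'-d)^2\big]\ \ge\ \frac{b_k\ell}2\ \ge\ \frac{\beta\ell}3 .$$

By Lemma 3(b) and (c), the truthful lottery dominates, and the difference in $w$ is at least (5).

**Step 4: arbitrary strategies.** We show by backward induction that truthful reporting dominates every strategy at every history. At date $N-1$ this is Step 3.

At an earlier date $k$, consider a strategy that reports $q$. For each realization of $(p_{k+1},u_{k+1})$, its next lottery is dominated by the truthful lottery at the same history. This is a coupling, so the strategy is dominated by reporting $q$ and then telling the truth. By Steps 2 and 3, that in turn is dominated by truthful reporting.

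Since $w$ is monotone, the total difference in $w$ is at least (5). If $q\ne p$ this is positive, so the two lotteries differ and the dominance is strict. ∎

### A.3 Proof of Theorem 2

It suffices to obtain an error below $4\epsilon$.

**Step 1: finitely many reports.** The functions $V_k$ and $\ell_k$ of $\Pi$ are continuous on compact spaces. Fix compatible metrics. Choose $\rho>0$ such that moving every report by less than $\rho$ changes $\Pi$ by less than $\epsilon$. By strict properness and compactness, there is $\gamma>0$ such that $\ell_k(h;q,p)\ge\gamma$ whenever $q$ and $p$ are at distance at least $\rho$.

Fix $0<\tau<\min\{\gamma,\epsilon\}/(5N)$. By uniform continuity, there are finite sets $\Sigma_k\subset\mathcal S_k$ with

$$\min_{a\in\Sigma_k}\ell_k(h;a,p)\le\tau\qquad\text{for all }h,p.$$

**Step 2: a curved approximation.** For each $h\in\Sigma_1\times\dots\times\Sigma_{k-1}$, we define a curved rule $\Pi^h$ from date $k$, with nonnegative value $f^h$. For $k=N$, let $\Pi^h=\Pi(h,\cdot)$. For $k<N$, apply Lemma 4(b) to the rules $(\Pi^{h,a})_{a\in\Sigma_k}$, on a box in the nonnegative orthant, with

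$$\Psi(y)=\max_ay_a+\kappa|y|^2,\qquad\psi(y)=\mathbf e_{a(y)}+2\kappa y.$$

Here $\kappa\in(0,1]$, $a(y)$ is the first maximizing coordinate, and $\mathbf e_a$ is a unit vector.

With the sets $\Sigma_k$ fixed, these rules are bounded uniformly in $\kappa$. So for small enough $\kappa$, writing $y_a=\int f^{h,a}\,dq_k$, we have everywhere

$$|\Pi^h-\Pi^{h,a(y)}|\le\tau,\qquad|f^h(q_k)-\max_ay_a|\le\tau.\tag{11}$$

By Step 1, $\max_{a\in\Sigma_k}\int V_{k+1}(h,a,\cdot)\,dp$ is within $\tau$ of $V_k(h,p)$. Backward induction and (11) then give $|f^h-V_k(h,\cdot)|\le2(N-k)\tau$. Hence the selected report $a=a(y)$ satisfies

$$\ell_k(h;a,q_k)\le f^h(q_k)-y_a+4N\tau\le5N\tau<\gamma.$$

It is therefore at distance less than $\rho$ from $q_k$.

Applying the first inequality of (11) at each date shows that $\Pi^\varnothing(\mathbf q,x)$ is within $N\tau$ of $\Pi(a_1,\dots,a_{N-1},x)$, where the $a_k$ are the selected reports. Thus $|\Pi^\varnothing-\Pi|<2\epsilon$. With $\Pi^*$ from Theorem 1(i), put

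$$\tilde\Pi=\frac{\Pi^\varnothing+2\epsilon+\epsilon\,\Pi^*}{1+5\epsilon}.$$

This rule is strictly proper and curved, takes values in $[0,1]$, and satisfies $|(1+5\epsilon)\tilde\Pi-2\epsilon-\Pi|<3\epsilon$.

**Step 3: small stakes.** Build $R$ from $\tilde\Pi$ and a small $\beta$. It is robust by Theorem 1. The following estimates, as $\beta\to0$, are uniform in the reports, the draws and the outcome.

The proof of Lemma 1 gives $b_k=\beta+O(\beta^2)$. Since $K'(u,0)=1$, Lemma 2 gives $K(u,d)=K(u,0)+d+O(d^2)$. Summing in (3),

$$z_{N-1}=T+\beta v_{N-1}+O(\beta^2),\qquad T=\sum_{k=2}^{N-1}K(u_k,0).$$

Because $G''$ is bounded, (4) becomes

$$R=G(\theta T)+\beta\theta\,g(\theta T)\,\tilde\Pi+O(\beta^2).$$

The variable $T$ has the law of $T_1$, so $\bar R=\frac12+\beta\,\omega_1'(0)\tilde\Pi+O(\beta^2)$. Hence $(\bar R-\frac12)/(\beta\,\omega_1'(0))$ converges uniformly to $\tilde\Pi$. With Step 2, this proves the theorem. ∎

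### A.4 Proof of Theorem 3

Write $\varphi=\varphi_k$. Choose distinct $p,p'\in\mathcal S_k$, and put $F_\alpha=\alpha\delta_p+(1-\alpha)\delta_{p'}$ for $\alpha\in(0,1)$. Fix the reports before date $k-1$ and the draws up to that date.

Suppose that the expert reports $F_\alpha$ at date $k-1$ and is truthful afterward. Let $a(\alpha)$ and $c(\alpha)$ be his overall probabilities of the prize at date $k$, after the signals $p$ and $p'$ respectively. They do not depend on $u_k$. If his true signal is $F_t$, the Kreps–Porteus expert values this report at

$$t\,\varphi(a(\alpha))+(1-t)\,\varphi(c(\alpha)).$$

For $\alpha<\alpha'$, put

$$r=\frac\alpha{1-\alpha},\qquad r'=\frac{\alpha'}{1-\alpha'},\qquad A=a(\alpha')-a(\alpha),\qquad B=c(\alpha)-c(\alpha').$$

The two incentive constraints of the timing-neutral expert give $rA<B<r'A$. So $A,B>0$. Thus $a$ is strictly increasing, $c$ is strictly decreasing, and both take values in $(0,1)$. We can therefore choose a common continuity point $\alpha_0$ with $a(\alpha_0)\ne c(\alpha_0)$.

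Suppose that the Kreps–Porteus expert has no profitable misreport at any $F_\alpha$ with $\alpha$ rational. Define $A_\varphi$ and $B_\varphi$ like $A$ and $B$, using $\varphi\circ a$ and $\varphi\circ c$. For rational $\alpha<\alpha'$, his incentive constraints give $rA_\varphi\le B_\varphi\le r'A_\varphi$. Hence

$$\frac r{r'}\le\frac{B_\varphi/B}{A_\varphi/A}\le\frac{r'}r.$$

Let $\alpha$ and $\alpha'$ tend to $\alpha_0$ through rationals. The middle ratio tends to $1$. Every limit point of $A_\varphi/A$ lies between the one-sided derivatives of $\varphi$ at $a(\alpha_0)$. Every limit point of $B_\varphi/B$ lies between those at $c(\alpha_0)$. Since $\varphi$ is strictly increasing and strictly convex or concave, these two intervals are disjoint compact subsets of $(0,\infty)$. This is a contradiction.

So, whatever the earlier reports and draws, a misreport is profitable at some $F_\alpha$ with $\alpha$ rational. If $k=2$, take this $F_\alpha$ as the initial signal. If $k>2$, let $p_{k-2}$ give positive mass to every rational $F_\alpha$, and let the earlier signals be point masses leading to $p_{k-2}$. The profitable misreport then arises with positive probability. ∎

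### A.5 Proof of Corollary 1

Let $m(p)$ be the probability of $X=1$ implied by a signal: $m(x)=x$ and $m(p)=\int m\,dp$. Put $f_N=P_N=0$. For $k=N-1,\dots,2$, write $y=\int f_{k+1}\,dq_k$ and $m=m(q_k)$, and define

$$f_k(q_k)=y+\frac{y^2+m^2}{2N},\qquad P_k=\Big(1+\frac yN\Big)P_{k+1}+\frac{2mx-m^2-y^2}{2N}.$$

By induction, $0\le f_k\le(N-k)/N$ and $|P_k|\le(1+1/N)^{N-k}-1<2$. Direct integration shows that $P_k$ is a rule from date $k$ with value $f_k$. Its date-$k$ loss is $\big((\Delta y)^2+(\Delta m)^2\big)/(2N)$, where $\Delta$ denotes the difference between signal and report.

Now put

$$\Pi=\tfrac15\big(P_2+3-(x-m(q_1))^2\big).$$

This rule takes values in $[0,1]$, and its first-date loss is $\delta^2/5$. After any history at a date $k\ge2$, it equals $(aP_k+a'x)/5$ plus a constant, with $1\le a\le e$ and $|a'|\le1+e$. Its date-$k$ loss is therefore at least $\big((\Delta y)^2+(\Delta m)^2\big)/(10N)$. The corresponding difference of values is at most an absolute constant times $|\Delta y|+|\Delta m|$. So $\Pi$ is $C$-curved with $C=O(N)$.

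The rule $(\Pi+\Pi^*)/2$ is strictly proper, is also $C$-curved with $C=O(N)$, and has first-date loss at least $\delta^2/10$. Apply Theorem 1(ii) with $\beta=1/(2N+20C)$. Since $z_1=0$ and $\theta\ge N^{-1/2}$, the bound (5) gives the result. ∎
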